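\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ph}{\hat{\mathcal P}}

\title{\LARGE\bf A Short Proof and a Correction of the Cost-of-Privacy
Bound for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner that hides its transition probabilities by adding noise needs to
know how far the noise distorts the value of its policy. Gohari, Hale and
Topcu bound this distortion, for Dirichlet noise, by the gap between an
optimistic and a pessimistic value function. We derive their inequality
from one telescoping sum, for finite and infinite horizons at once and with
the same constants. The inequality holds under two assumptions that their
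proof uses but their statements omit. For fixed transition probabilities it
also holds, with no further assumption, outside an event whose probability
we bound explicitly. Finally, counterexamples show that some such
qualification is necessary: as an almost sure statement, the original bound
is false.
\end{abstract}

\section{Introduction}

A policy computed from a confidential model can disclose that model to
anyone who watches it run. For a Markov decision process (MDP), Gohari, Hale
and Topcu \cite{GHT} limit such disclosure by passing the transition
probabilities through the Dirichlet mechanism \cite{Dir} before planning.
Their main result \cite[Theorems 1 and 2]{GHT} concerns the ``cost of
privacy,'' which compares the value that the planner computes with the
conditional expectation of the true value. It asserts that this cost is at
most the gap between an optimistic and a pessimistic value function.

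The original proof uses a concentration lemma, a feasibility lemma and a
contraction lemma, followed by separate inductions for the two values and the
two horizons. We observe that the equations defining the optimistic and
pessimistic values telescope along a trajectory. This removes the inductions,
the contraction lemma, the fixed-point theorem and the division into
horizons. We also prove the one concentration estimate that we need, so the
argument relies on no external result.

We do not prove the theorems of \cite{GHT} in their literal form, because in
that form they are false. Their proof makes two substitutions. First, a tail
bound for the private data given the true data is used as a tail bound for
the true data given the private data. Second, the unknown transition
probabilities are treated as independent across stages.
Theorem~\ref{thm}(a) proves the exact inequality of \cite{GHT} with these two
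assumptions made explicit. Theorem~\ref{thm}(b) trades the first assumption
for a failure probability, and needs neither when the true MDP is fixed.
Section~\ref{sec:ex} shows that neither assumption can simply be deleted.

\textbf{Related work.} The uncertainty set, and the plan of placing both
values in one interval, are from \cite{GHT}. We know of no other proof of
their bound. Telescoping is the classical verification argument of dynamic
programming \cite{Put}, and pessimistic value functions come from robust
MDPs \cite{Iye,NEG}. The closest antecedent of Theorem~\ref{thm}(b) is
\cite[Lemmas A.1 and A.2]{PR}, where a union bound turns confidence sets into
a guarantee on the return. The reduction to the posterior mean under
independence is also known; see \cite{Luis}.

Lemma~\ref{lem} is due to Marchal and Arbel \cite{MA}, who settled a
conjecture of Elder \cite{Eld} by studying a differential equation for the
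moment generating function. We write the same equation for the logarithm of
that function, where it can be integrated directly, in the manner of Herbst's
argument. Sharper beta tail bounds appear in \cite{Sko,HD}.

\section{Preliminaries}

This section fixes the model and recalls the mechanism.

\subsection{Notation}
Let $\Delta$ be the probability simplex in $\mathbb R^n$, where $n\ge2$. For
$q\in\Delta$ and $v\in\mathbb R^n$, we write $qv:=\sum_jq_jv_j$.

\subsection{Markov decision processes}
An MDP has $n$ states, $N<\infty$ state-action pairs, an initial state $s_0$,
rewards $r(s,a)$, a horizon $T\le\infty$ and a discount factor
$\gamma\in[0,1]$. A \emph{kernel} $Q$ assigns a row $Q(s,a)\in\Delta$ of
transition probabilities to each pair. The return of a trajectory is
\[
\sum_{0\le t<T}\gamma^tr(s_t,a_t)+\gamma^TR_T(s_T),
\]
where $R_T$ is the terminal reward. If $T=\infty$, we require $\gamma<1$ and
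omit the last term.

\subsection{The Dirichlet mechanism}
For $k>0$, the mechanism maps a positive vector $p\in\Delta$ to a random
vector $X\sim\mathrm{Dir}(kp)$, with density
$\Gamma(k)\prod_jx_j^{kp_j-1}/\Gamma(kp_j)$. The coordinate $X_j$ has law
$\mathrm{Beta}(kp_j,k(1-p_j))$. Its mean is $p_j$, and
$\E[X_j(1-X_j)]=kp_j(1-p_j)/(k+1)$. Hence, as $k\to0$, $X$ converges in law
to a random vertex of $\Delta$, the $j$th with probability $p_j$.

\section{The Synthesis Algorithm and Its Cost}

The algorithm of \cite{GHT} applies the mechanism independently to the rows
of the true kernel $P$, obtaining $\bar P$. It returns a Markov policy
$\bar\pi$ that is optimal for $\bar P$, stationary if $T=\infty$, with ties
broken by a fixed rule. Let $J(Q)$ be the expected return of $\bar\pi$ from
$s_0$ under a kernel $Q$. The computed value is $J(\bar P)$ and the true
value is $J(P)$.

Fix $\beta\in(0,1]$ and put
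\begin{align*}
\alpha&:=\sqrt{\frac{\log(1/\beta)}{2(k+1)}},\\
B(s,a)&:=\{q\in\Delta:\|q-\bar P(s,a)\|_\infty\le\alpha\},\\
\Ph(s,a)&:=\beta\Delta+(1-\beta)B(s,a).
\end{align*}
Note that $B(s,a)\subseteq\Ph(s,a)$. Call $Q$ \emph{feasible} if
$Q(s,a)\in\Ph(s,a)$ for every pair. The optimistic value function satisfies
\begin{equation}\label{eq:bell}
\bar v_t(s)=\sum_a\bar\pi_t(a|s)
\Big(r(s,a)+\gamma\max_{q\in\Ph(s,a)}q\bar v_{t+1}\Big),
\end{equation}
and the pessimistic value function $\underline v_t$ satisfies the same
equation with $\min$ in place of $\max$. For $T<\infty$, both equal $R_T$ at
stage $T$. For $T=\infty$, they are solutions that do not depend on $t$. Put
$w:=\bar v_0(s_0)-\underline v_0(s_0)$. Theorems 1 and 2 of \cite{GHT} assert
that
\begin{equation}\label{eq:main}
|U-J(\bar P)|\le w,
\end{equation}
where $U$ is the conditional expectation of the true value given $\bar P$.

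To define $U$ one needs a law for $P$, and \cite{GHT} specifies none. We
allow any prior on kernels with positive entries. This includes a point mass,
which describes a fixed MDP. Let $M:=\E[P\mid\bar P]$. Two models appear in
\cite{GHT}.
\begin{itemize}
\item In the \emph{static} model, one kernel governs all stages, so
$U=\E[J(P)\mid\bar P]$.
\item In the \emph{dynamic} model, each stage uses an independent draw from
the law of $P$ given $\bar P$. Each transition then follows $M$, so $U=J(M)$.
\end{itemize}
The two agree when $P$ is fixed or $T=1$. The theorems of \cite{GHT} are
stated for the static model. Their proofs compute $J(M)$: it solves the
recursion for the conditional expectation of $\tilde V$ in the first proof,
and comes from the fixed point of $\mathcal L_3$ in the second.

\section{Utility Analysis}

We begin with a concentration estimate. Only part (b) of the theorem uses it.

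\begin{lemma}[Marchal and Arbel \cite{MA}]\label{lem}
Let $0<p<1$ and $X\sim\mathrm{Beta}(kp,k(1-p))$. For all real $\lambda$,
\[
\E\,e^{\lambda(X-p)}\le e^{\lambda^2/(8(k+1))}.
\]
\end{lemma}
\begin{proof}
A self-contained proof is in Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm}
Take any MDP with $T\le\infty$, any prior, any $k>0$ and any
$\beta\in(0,1]$. In the dynamic model, \eqref{eq:main} holds whenever $M$ is
feasible. In particular, it holds
\begin{itemize}
\item[(a)] at every $\bar P$ such that, for all $(s,a)$,
\begin{equation}\label{eq:post}
\Prob\big(\|P(s,a)-\bar P(s,a)\|_\infty>\alpha\mid\bar P\big)\le\beta;
\end{equation}
\item[(b)] with probability at least $1-2nN\beta$, without assuming
\eqref{eq:post}.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\bar P$ and run $\bar\pi$ under a feasible kernel $Q$. The row $Q(s,a)$
competes in the maximum in \eqref{eq:bell}, so along this trajectory
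\[
\E\,r(s_t,a_t)\le\E\,\bar v_t(s_t)-\gamma\,\E\,\bar v_{t+1}(s_{t+1}).
\]
Multiply by $\gamma^t$ and sum over $t<T$. The right side telescopes. Its
last term cancels the terminal reward if $T<\infty$ and tends to zero if
$T=\infty$. Thus $J(Q)\le\bar v_0(s_0)$, and symmetrically
$J(Q)\ge\underline v_0(s_0)$. Since $\bar P$ is feasible, \eqref{eq:main}
follows whenever $M$ is feasible.

(a) If $\beta=1$, every kernel is feasible. Otherwise, fix $(s,a)$, write
$B=B(s,a)$, and let $\nu$ be the law of $P(s,a)$ given $\bar P$. As
$\nu(B)\ge1-\beta$, we have $\nu=\beta\nu'+(1-\beta)\nu(\,\cdot\mid B)$ for
some probability measure $\nu'$ on $\Delta$. Take means. Since $\Delta$ and
$B$ are closed and convex, $M(s,a)\in\Ph(s,a)$.

(b) Let $Z$ be one of the $2nN$ entries of $P-\bar P$ and $\bar P-P$, and let
$\lambda=4(k+1)\alpha$. Markov's inequality, Jensen's inequality and
Lemma~\ref{lem}, the last applied given $P$, yield
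\[
\Prob\big(\E[Z\mid\bar P]>\alpha\big)
\le e^{-\lambda\alpha}\,\E\,e^{\lambda Z}
\le e^{-2(k+1)\alpha^2}=\beta.
\]
Outside these $2nN$ events, $M(s,a)\in B(s,a)$ for every pair.
\end{proof}

Condition \eqref{eq:post} is what the proof of \cite[Lemma 3]{GHT} uses when
it weights two conditional means by $\beta$ and $1-\beta$. It is not the
statement of \cite[Lemma 2]{GHT}, which conditions on $P$ instead of
$\bar P$. That lemma also needs a prefactor. It claims
$\Prob(\|X-p\|_\infty\ge\alpha)\le\beta$. For $p=(\frac12,\frac12)$ and
$\beta=0.7$, however, $\alpha<0.43$ and the left side tends to $1$ as
$k\to0$.

The theorem also gives guarantees for the static model that need no
assumption.

\begin{corollary}\label{cor}
For every fixed $P$, with probability at least $1-2nN\beta$,
\[
|J(P)-J(\bar P)|\le w.
\]
If all returns lie in an interval of length $D$, then for every prior
\[
\big|\E[J(P)\mid\bar P]-J(\bar P)\big|\le w+D\,\xi,
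\]
where $\xi\ge0$ is a function of $\bar P$ with $\E\,\xi\le2nN\beta$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm}(b) for a point mass, where $M=P$. Under
any prior, the event $F$ that its inequality fails therefore has probability
at most $2nN\beta$. Take conditional expectations in
$|J(P)-J(\bar P)|\le w+D\mathbf 1_F$ and put $\xi=\Prob(F\mid\bar P)$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

The proofs above do not depend on this section, which explains why the
original statement has to be qualified. Unless we say otherwise, there is one
action per state, which we drop from the notation, and $\beta=1/2$, so that
$\alpha<0.59$. We take $r=0$ and $\gamma=1$, and $R_T$ is the indicator of a
set of rewarded states. All values then lie in $[0,1]$. We use the fact that,
for $x=\bar P(s,a)$ and $q\in\Ph(s,a)$,
\begin{equation}\label{eq:box}
(1-\beta)(x_j-\alpha)\le q_j\le\beta+(1-\beta)(x_j+\alpha).
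\end{equation}

\textbf{Example 1 (a fixed MDP).} Take any $k$ and any $\beta<1$ with
$\alpha<1$. Let $n=2$ and $T=1$, and reward state 1. Give $s_0$ a set of $m$
actions, each with row $(\varepsilon,1-\varepsilon)$, where
$0<\varepsilon<(1-\beta)(1-\alpha)$. Then $U=\varepsilon$ in both models. The
computed value $y=J(\bar P)$ is the maximum of $m$ independent copies of a
beta variable, so $y\to1$ in probability as $m\to\infty$. By \eqref{eq:box},
\[
w\le1-(1-\beta)(y-\alpha),
\]
which is less than $y-\varepsilon$ for $y$ near $1$. Thus \eqref{eq:main}
fails with probability tending to one, and the failure probability in
Theorem~\ref{thm}(b) must depend on $N$. This is an instance of the
optimizer's curse \cite{SW}.

\textbf{Example 2 (an arbitrary prior).} Let $n\ge6$ and $T=1$, and fix any
prior $\mu$. We show that, for a suitable reward and all small $k$,
\eqref{eq:main} fails with positive probability in both models. Let $e$ range
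over the entries of a kernel, and let $\mu'$ be the probability measure
proportional to $(\prod_eP_e)\,\mu(dP)$. Since $1/\Gamma(z)=z/\Gamma(1+z)$,
the posterior is proportional to
\[
\Big(\prod_e\frac{\bar P_e^{\,kP_e}}{\Gamma(1+kP_e)}\Big)\,\mu'(dP).
\]
Reward one state $j$ with $\int P(s_0)_j\,d\mu'\le1/6$. Fix a compact set $K$
of positive kernels, with nonempty relative interior, on which
$\bar P(s_0)_j\ge0.98$. The event $\bar P\in K$ has positive probability. As
$k\to0$, the displayed product tends to $1$, uniformly in $P$ and in
$\bar P\in K$. Hence $U<0.17$ on $K$ for small $k$. There,
\[
J(\bar P)-U>0.81,\qquad w\le1-\tfrac12(0.98-0.59)=0.805.
\]

For $T=\infty$, let $r$ be the indicator of $j$ and let $\gamma=10^{-3}$. If
$z$ is the value above of $U$, $J(\bar P)$, $\bar v_0(s_0)$ or
$\underline v_0(s_0)$, its new value is $r(s_0)+\gamma(z+\theta)$ with
$0\le\theta\le\gamma/(1-\gamma)<0.002$. The violation therefore persists.

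\textbf{Example 3 (the static model under \eqref{eq:post}).} Let $n=2$, $T=2$
and $s_0=1$, and reward state 1. Take $k\ge3$, so that $\alpha<0.3$. Let
$p=P(1)_1$ and $q=P(2)_1$ be independent, with values in $\{0.01,0.99\}$.
Choose their prior weights so that observing the private value $0.01$ gives
posterior probability $0.45$ to the value $0.99$. This is possible because
both likelihoods are positive. At $\bar P(1)_1=\bar P(2)_1=0.01$, condition
\eqref{eq:post} holds and $J(\bar P)=0.01$, while
\[
U=\E[p^2+(1-p)q\mid\bar P]>0.44+0.549\cdot0.451>0.68.
\]
Applying \eqref{eq:box} at the last stage gives $w\le0.655$. So
\eqref{eq:post} holds and \eqref{eq:main} fails, and by continuity the same
is true on a neighborhood of this $\bar P$.

\textbf{Example 4 (the reversed mechanism).} One could avoid a prior by
declaring that, given $\bar P$, the rows of $P$ are independent with laws
$\mathrm{Dir}(k\bar P(s))$. Then $M=\bar P$, and \eqref{eq:main} is trivial
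in the dynamic model. In the static model it is still false.

Take states $1,\dots,L+1$ and $1',\dots,L'$, with $s_0=1$, and reward the
primed states. Under $\bar P$, state $L+1$ is absorbing. For $i\le L$, both
$i$ and $i'$ move to $i+1$ with probability $3/4$ and to $i'$ otherwise. Let
$H$ be the expected return when each state independently draws one successor
from $\bar P$ and keeps it forever. Each level then traps the walk with
probability $1/16$, so $H=1-(15/16)^L$ for $T\ge2L$. In contrast,
$J(\bar P)\to0$ as $T\to\infty$. Choose $L$ and then $T$ so that $H>0.98$ and
$J(\bar P)<0.02$.

Both quantities are continuous in $\bar P$. We may thus perturb $\bar P$ to a
positive kernel that keeps both inequalities and in which each row puts mass
at least $0.74$ on a single unrewarded state. By \eqref{eq:box}, $w\le0.925$
for every $k$. As $k\to0$, the rows of $P$ converge in law to independent
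random vertices. Since $J$ is a polynomial, $U\to H$. Hence
$U-J(\bar P)>0.96>w$ for small $k$.

\section{Conclusion}

One telescoping sum places the value of every feasible kernel between the
pessimistic and optimistic values, at any horizon. The cost-of-privacy bound
of \cite{GHT} then reduces, in the dynamic model, to feasibility of the
conditional mean kernel. Feasibility is certain under the conditional tail
bound used in \cite{GHT}, and has probability at least $1-2nN\beta$ in
general. Without a qualification of this kind, the bound is false.

\appendices
\section{Proof of Lemma \ref{lem}}\label{app}

Replacing $X$ by $1-X$ if necessary, assume $\lambda>0$. Let $\rho$ be the
density of $X$. The function $x(1-x)\rho(x)$ vanishes at $0$ and $1$ and has
derivative $k(p-x)\rho(x)$. Integration by parts gives the Stein identity of
the beta law (cf.\ \cite{Dob}),
\[
k\,\E[(X-p)e^{\lambda X}]=\lambda\,\E[X(1-X)e^{\lambda X}].
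\]
Let $\psi(\lambda):=\log\E\,e^{\lambda(X-p)}$. Under the density proportional
to $e^{\lambda x}\rho(x)$, the mean is $m=p+\psi'$ and the variance is
$\psi''$. Dividing the identity by $\E\,e^{\lambda X}$ therefore gives
\[
k\psi'+\lambda\psi''=\lambda m(1-m)\le\lambda/4,
\]
that is, $(\lambda^k\psi')'\le\lambda^k/4$. Integrating from $0$ gives
$\psi'\le\lambda/(4(k+1))$. Since $\psi(0)=0$, a second integration gives
$\psi\le\lambda^2/(8(k+1))$. \qed

\end{document}
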